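# Learning DNF formulas beyond product distributions: Censored Gibbs samplers and their reversals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that DNF formulas are learnable in polynomial time under every distribution on the hypercube whose log-density has a bounded Lipschitz constant and can be evaluated up to an additive constant. No factorization, degree bound or high-temperature condition is imposed. The learner may use membership queries, or it may passively observe short labelled runs of the Gibbs sampler. The number of labels is logarithmic in the dimension. A single trajectory from an arbitrary state also suffices, without mixing, when error is measured under the distribution that the chain explores. The proof replaces Fourier coefficients by the effects of censoring a few sites of the sampler. We also show that, under two cryptographic assumptions, agnostic learning of parities is intractable for this class of distributions, even with queries.

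## 1. Introduction

Formulas in disjunctive normal form (DNF) describe rule sets and decision trees, and their learnability has been a central question since the work of Valiant [21]. Jackson [10] proved that they are learnable in polynomial time with membership queries under product distributions with bounded biases. His algorithm boosts the Fourier search of Kushilevitz and Mansour [15]. For the uniform distribution, Bshouty, Mossel, O'Donnell and Servedio [4] replaced the queries by a labelled random walk. Some restriction on the distribution is essential to this approach: under cryptographic assumptions, queries do not help to learn DNF under arbitrary distributions [1].

How far these theorems extend to dependent coordinates is a longstanding open problem [9]. The natural class to consider is that of *locally smooth* distributions, in which flipping one bit changes the probability by at most a constant factor. For this class, Awasthi, Feldman and Kanade [2] learn sparse polynomials and trees of logarithmic depth, and they identify the quasipolynomial time of exhaustive search as the main barrier. Juntas can be learned under Markov random fields from a rapidly mixing Gibbs sampler [13], or after perturbing the external field [6]. Low-degree methods learn constant-depth circuits from independent examples, but they require high temperature and quasipolynomial time [5, 8]. The closest result to ours is due to Heidari and Khardon [9], who learn DNF with queries under tree-structured Bayesian networks with weak dependence along edges. They also show that their spectral norm bounds fail if either the tree structure or the weak dependence is dropped.

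We prove that both classical theorems hold for *every* locally smooth distribution whose unnormalized density is available to the learner. This covers dense and low-temperature Ising models, interactions of unbounded order, and energies computed by neural networks, provided the energy is Lipschitz. More generally, the learner needs only an accurate predictor of each bit from the others, with values bounded away from zero and one. The networks of [9] may have unbounded out-degree, so their class is not contained in ours.

Our method rests on a population-level result about the Gibbs sampler. We censor the updates at a few sites and measure the joint effect on a function of the final state. These effects obey a Bessel inequality whatever the distribution, because the clocks of distinct sites are independent. A differential equation shows that every large effect can be reached by adding one site at a time. Finally, time reversal converts each effect into a feature of a single input.

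Several ingredients come from earlier work. Updates that ignore the current state are used in information percolation [17]. The level-by-level search follows the bounded sieve [3, 4], and squared coefficients are estimated from two continuations in [15, 9]. The one-sided structure of DNF is exploited in [12, 7, 11], and our boosting step is the clipped iteration of [20, 7].

Section 2 defines the model and gives a motivating example. Section 3 states and proves the population-level result (Theorem 1). Section 4 develops the learning algorithm (Theorem 2), its corollaries and a hardness result. The remaining proofs appear in the appendices.

## 2. Background and problem setup

We first describe the functions, distributions and observations under study. We then illustrate why the usual Fourier approach breaks down.

### 2.1. Formulas and locally smooth distributions

Let $\mathcal X=\{-1,+1\}^p$. A *term* is a conjunction $T(x)=\mathbb 1\{x_i=v_i \text{ for all } i\in S\}$, and its *width* is $|S|$. An $s$-term DNF is a disjunction of $s$ terms. A term is an *implicant* of $f:\mathcal X\to\{0,1\}$ if $T\le f$.

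**Definition 1 (Local smoothness).** A distribution $\pi(x)\propto e^{U(x)}$ is *$\omega$-smooth* if $|U(x)-U(x')|\le\omega$ whenever $x$ and $x'$ differ in one coordinate. We call $U$ an *energy* for $\pi$.

### 2.2. Gibbs samplers and labelled runs

A *local kernel* $q$ assigns to each site $i$ a distribution $q_i(\cdot\mid x)$ on $\{-1,+1\}$ that does not depend on $x_i$. It is *$\eta$-bounded* if all these probabilities are at least $\eta\in(0,1/2]$. The conditionals of an $\omega$-smooth distribution are computable from its energy and are $\eta$-bounded with $\eta=1/(1+e^\omega)$.

Write $x^{i\leftarrow v}$ for $x$ with coordinate $i$ set to $v$, and define the operators

$$
R_{i,v}u(x):=u(x^{i\leftarrow v}),\qquad K_iu(x):=\sum_v q_i(v\mid x)\,u(x^{i\leftarrow v}).
$$

In the *Gibbs sampler* $(X_t)$, each site carries an independent Poisson clock of rate one and is redrawn from $q_i$ when its clock rings. The generator is $L=\sum_i(K_i-I)$, and we write $P_t=e^{tL}$.

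A *run* records the initial state and the times, sites and outcomes of all updates. If only changes of state are visible, the learner can fill in the other updates, since they occur at the known rates $q_i(x_i\mid x)$. A *labelled run* has length two and includes $f(X_t)$ at two times chosen in advance. Given $q$ and an unlabelled example, a labelled run can be simulated with two membership queries.

We do not require $q$ to equal the conditionals of the data distribution.

**Definition 2 (Imbalance).** For a distribution $\mu$ on $\mathcal X$, let

$$
\Delta(\mu,q):=\sum_{i=1}^p\|\mu K_i-\mu\|_{\rm TV}
=\sum_{i=1}^p\mathbb E_\mu\bigl|q_i(+1\mid X)-\mu(X_i=+1\mid X_{\setminus i})\bigr|.
\tag{2.1}
$$

The imbalance is convex in $\mu$. It controls the failure of reversibility, as the next lemma shows (see Appendix A).

**Lemma 1.** *The law of a run on $[0,t]$ started from $\mu$ is within $t\Delta(\mu,q)$, in total variation, of the law of its time reversal. In particular, $\|\mu P_t-\mu\|_{\rm TV}\le t\Delta(\mu,q)$.*

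In our running times, an evaluation of $q$, a real arithmetic operation or a draw of a uniform or exponential variable counts as one step.

### 2.3. Fourier coefficients and beyond

Under the uniform distribution, the Fourier coefficient of a function $r$ at a set $S$ equals

$$
\mathbb E\Bigl[\Bigl(\prod_{i\in S}(R_{i,+1}-I)\,r\Bigr)(X)\Bigr].
\tag{2.2}
$$

This expression measures the joint effect of overwriting the sites in $S$, and it makes sense under any distribution. One might therefore hope to search for its large values.

**Example 1.** Split $p=k^2$ coordinates into $k$ blocks of size $k\ge2$, and call a block *even* if its product is $+1$. Let $U$ be $\log 2$ times the number of even blocks. Let $r$ indicate that every block is even, so that $1-r$ is a DNF with $k2^{k-1}$ terms.

The blocks are independent. Each is even with probability $2/3$, and with probability $1/2$ after one coordinate is overwritten. Hence (2.2) equals $(-1/6)^k$ for each of the $k^k$ sets that meet every block once. There are superpolynomially many coefficients of inverse-polynomial size, so Parseval's identity no longer bounds the search.

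The next section restores such a bound by spreading the interventions over a unit interval of the dynamics.

## 3. Censored dynamics and implicant structure

Fix an $\eta$-bounded kernel $q$. Given a run, we *mark* its updates independently. An update of site $i$ from state $x$ with outcome $v$ receives the mark $v$ with probability $\eta/q_i(v\mid x)$, and the mark $*$ otherwise.

Given the clocks and all earlier outcomes and marks, each of the marks $+1$ and $-1$ then has probability exactly $\eta$. Consequently, *the marked clocks of the $p$ sites are independent of one another and of $X_0$.*

For $t\le1$ and $v\in\{-1,+1\}$, define

$$
\begin{aligned}
m_{i,v}(t)&:=e^{(1-\eta)t}\,\mathbb 1\{\text{all updates of } i \text{ in } [0,t] \text{ have mark } v\},\\
m_{i,0}(t)&:=e^{t}\,\mathbb 1\{i \text{ is not updated in } [0,t]\}.
\end{aligned}
$$

Each of these variables has mean one and lies in $[0,e^t]$. Weighting by it censors the other updates of site $i$.

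A *pattern* is a map $b:S\to\{-1,0,+1\}$ on a set $S$ of sites, and its size is $|b|=|S|$. Deleting a site $i$ gives a *parent* $b\setminus i$, of which $b$ is a *child*. Set

$$
\Phi_b(t):=\prod_{i\in S}\bigl(m_{i,b_i}(t)-1\bigr),\qquad\text{so that } |\Phi_b(t)|\le2^{|b|}.
\tag{3.1}
$$

Each pattern defines a random feature of a point $y$. Run the sampler from $y$ for unit time, reverse the run so that it ends at $y$, mark the reversed run, and evaluate $\Phi_b(1)$. We denote the result by $\Psi_b(y;\xi)$, where the seed $\xi$ collects the clocks and uniform variables used. Let $\psi_b(y):=\mathbb E_\xi\Psi_b(y;\xi)$.

### 3.1. Sparsity and heredity

Fix a distribution $\mu$, an integer $k\ge1$ and a function $r:\mathcal X\to[-1,1]$. Inner products and unsubscripted norms refer to $L^2(\mu)$. Define the *effect* and the *score* of a pattern by

$$
u^b_t(x):=\mathbb E_x[\Phi_b(t)\,r(X_t)],\qquad
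N(b)^2:=\int_0^1e^{-6kt}\|u_t^b\|^2\,dt.
\tag{3.2}
$$

**Theorem 1 (Structure of censoring effects).** *Suppose that $\Delta:=\Delta(\mu,q)\le1$, and let $\zeta:=3\cdot2^k\sqrt\Delta$.*

*(a) The scores satisfy $\sum_{|b|\le k}N(b)^2\le6^k$.*

*(b) Every pattern with $1\le|b|\le k$ has a parent $b'$ such that*

$$
N(b)\le N(b')+\zeta\qquad\text{and}\qquad|\langle r,\psi_b\rangle|\le2ke^{3k}\bigl(N(b')+\zeta\bigr).
$$

*(c) If $T$ is a term of width at most $k$ and $r\ge0$ wherever $T=1$, then*

$$
\langle r,T\rangle\le(2e/\eta)^k\max_{|b|\le k}|\langle r,\psi_b\rangle|.
$$

None of these bounds involves the dimension. We will take $r=f-g$, where $g$ is a predictor with values in $[0,1]$. This residual is automatically nonnegative on every implicant of $f$, so part (c) shows that a missed implicant yields a correlated feature. Parts (a) and (b) allow us to find that feature.

**Corollary 1.** *Let $\theta>0$ and $\lambda:=\theta/(4ke^{3k})$, and suppose that $k\zeta\le\lambda$. If $|b|=j\le k$ and $|\langle r,\psi_b\rangle|\ge\theta$, then there are patterns $\varnothing=b_0,b_1,\dots,b_j=b$, each a child of the previous one, with $N(b_l)\ge\lambda$ for all $l<j$. At most $4\cdot6^k/\lambda^2$ patterns of size at most $k$ have score at least $\lambda/2$.*

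Indeed, the second bound in part (b) gives a parent with score at least $2\lambda-\zeta$. By the first bound, each further deletion loses at most $\zeta$. The count follows from part (a).

### 3.2. Proof of Theorem 1

*Part (a).* Fix $x$ and $t\le1$. Since the marked clocks are independent, the variables $\Phi_b(t)$ with different supports are orthogonal under $\mathbb P_x$. Moreover, $\mathbb E\Phi_b(t)^2\le(e-1)^{|b|}\le2^k$.

For each support $S$ of size at most $k$, choose a pattern $b_S$ that maximizes $|u_t^b(x)|$. Bessel's inequality gives

$$
\sum_S u_t^{b_S}(x)^2\le2^k\,\mathbb E_x[r(X_t)^2]\le2^k.
$$

Each support carries at most $3^k$ patterns, so $\sum_{|b|\le k}u_t^b(x)^2\le6^k$. Integrating over $x$ and $t$ proves the claim.

*Part (b).* For a pattern $b$ with support $S$, define

$$
P_t^bu(x):=\mathbb E_x\Bigl[u(X_t)\prod_{i\in S}m_{i,b_i}(t)\Bigr].
$$

The weights are multiplicative over time intervals and have mean one, so $P^b_t$ is a Markov semigroup. At a site with $b_i=v\ne0$, an update with mark $v$ occurs at rate $\eta$. Any other update sets the weight to zero, and the exponential factor grows at rate $1-\eta$. The site therefore contributes $\eta(R_{i,v}-I)$ to the generator. A site with $b_i=0$ contributes zero. Thus the generator is $L^b=L+\sum_{i\in S}A_i$, where

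$$
A_i=\begin{cases}I-K_i,&b_i=0,\\ (1-\eta)I-(K_i-\eta R_{i,b_i}),&b_i\ne0.\end{cases}
$$

Expanding (3.1) gives $u_t^b=\sum_{a\subseteq b}(-1)^{|b|-|a|}P_t^ar$, where $a$ ranges over the restrictions of $b$. Differentiate this identity, and write $L^a$ as $L^b$ minus the operators $A_i$ of the sites missing from $a$. We obtain

$$
\frac{d}{dt}u_t^b=L^bu_t^b+\sum_{i\in S}A_iu_t^{b\setminus i}.
$$

For $b\neq\varnothing$ we have $u_0^b=0$, and hence

$$
u_t^b=\sum_{i\in S}\int_0^tP^b_{t-\tau}A_iu_\tau^{b\setminus i}\,d\tau.
\tag{3.3}
$$

We next bound the operators in (3.3). The kernel $K_i-\eta R_{i,v}$ is nonnegative and is dominated by $K_i$, so $|A_iu|\le|u|+K_i|u|$. Jensen's inequality and (2.1) give $\|K_i|u|\|^2\le\|u\|^2+\Delta\|u\|_\infty^2$. Therefore

$$
\|A_iu\|\le2\|u\|+\sqrt\Delta\|u\|_\infty,\qquad\|A_iu\|_\infty\le2\|u\|_\infty.
$$

Similarly, $(P_t^bu)^2\le P_t^b(u^2)\le e^{kt}P_t(u^2)$. For $t\le 1$, Lemma 1 then yields

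$$
\|P_t^bu\|\le e^{kt}\bigl(\|u\|+\sqrt\Delta\|u\|_\infty\bigr).
$$

Let $w_t^b:=e^{-3kt}\|u_t^b\|$, so that $N(b)$ is the norm of $w^b$ in $L^2[0,1]$. Since $\|u_\tau^{b\setminus i}\|_\infty\le2^k$, these bounds and (3.3) imply

$$
w_t^b\le\sum_{i\in S}\int_0^te^{-2k(t-\tau)}\bigl(2w_\tau^{b\setminus i}+\zeta\bigr)\,d\tau.
\tag{3.4}
$$

Let $b'$ be a parent with the largest score. The convolution kernel in (3.4) has integral at most $1/(2k)$, so Young's inequality gives

$$
N(b)\le\frac{|S|}{2k}\bigl(2N(b')+\zeta\bigr)\le N(b')+\zeta.
$$

Taking $t=1$ in (3.4) and applying the Cauchy–Schwarz inequality gives $\|u_1^b\|\le ke^{3k}(2N(b')+\zeta)$.

Finally, $\mathbb E_\mu u_1^b$ is the mean of $r(X_1)\Phi_b(1)$ over a marked run from $\mu$. The quantity $\langle r,\psi_b\rangle$ is its mean when the run is reversed before marking. By Lemma 1, the two differ by at most $2^{k+1}\Delta\le\zeta$. This proves the second bound.

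*Part (c).* Let $T$ require $x_i=v_i$ for $i\in S$. Let $E$ be the event that each $i\in S$ is updated at least once in $[0,1]$ and that all its updates have mark $v_i$. Omitting the argument $t=1$, we have

$$
\mathbb 1_E=\prod_{i\in S}\Bigl[e^{\eta-1}(m_{i,v_i}-1)-e^{-1}(m_{i,0}-1)+(e^{\eta-1}-e^{-1})\Bigr].
$$

The absolute values of the three coefficients sum to $2e^{\eta-1}\le2$. Hence $\mathbb 1_E=\sum_{|b|\le k}c_b\Phi_b(1)$ with $\sum_b|c_b|\le2^k$. It follows that $\rho(y):=\sum_bc_b\psi_b(y)$ is the probability of $E$ for the marked reversed run ending at $y$.

On $E$, the last update of each $i\in S$ has outcome $v_i$. Thus $\rho(y)=0$ when $T(y)=0$. Suppose instead that $T(y)=1$. With probability $e^{-|S|}$, each site of $S$ is updated exactly once. The outcome of that update is necessarily $y_i=v_i$, and it receives the mark $v_i$ with probability at least $\eta$, independently across sites. Thus $\rho(y)\ge(\eta/e)^k$.

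Since $r\ge0$ on the support of $T$, we conclude that

$$
(\eta/e)^k\langle r,T\rangle\le\langle r,\rho\rangle\le2^k\max_{|b|\le k}|\langle r,\psi_b\rangle|.\qquad\square
$$

## 4. Consequences for learning

We now convert Theorem 1 into an algorithm and apply it to several observation models.

### 4.1. Pattern search and boosting

Given an accuracy $\varepsilon\in(0,1)$, set

$$
k:=\Bigl\lceil\frac2\eta\log\frac8\varepsilon\Bigr\rceil,\qquad
\theta:=\frac{\varepsilon^2}{32}\Bigl(\frac{\eta}{2e}\Bigr)^k,\qquad
\lambda:=\frac{\theta}{4ke^{3k}},\qquad
M:=\Bigl\lceil\frac{4^{k+1}}{\theta^2}\Bigr\rceil.
\tag{4.1}
$$

The algorithm maintains a randomized predictor $G(y;\boldsymbol\xi)\in[0,1]$, where $\boldsymbol\xi=(\xi_1,\dots,\xi_M)$ is a vector of independent seeds. Define

$$
D:=f-G,\qquad r:=\mathbb E_{\boldsymbol\xi}D,\qquad J:=\mathbb 1\{G\ge1-\varepsilon/8\}.
$$

For each observed run, draw $\tau$ uniformly from $[0,1]$ and read the labels at times $0$ and $2\tau$. Also draw independent seeds $\boldsymbol\xi,\boldsymbol\xi',\xi''$. Cutting the run at time $\tau$ gives two runs of length $\tau$ from $X_\tau$, one going backward and one going forward. Mark them independently, and let $\Phi_b^{\leftarrow}$ and $\Phi_b^{\rightarrow}$ be their values of $\Phi_b(\tau)$. We use the statistics

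$$
\begin{aligned}
Z_b&:=e^{-6k\tau}\,D(X_0;\boldsymbol\xi)\,\Phi_b^{\leftarrow}\,D(X_{2\tau};\boldsymbol\xi')\,\Phi_b^{\rightarrow},\\
C_b&:=D(X_0;\boldsymbol\xi)\,\Psi_b(X_0;\xi''),\\
C_J&:=D(X_0;\boldsymbol\xi)\,J(X_0;\boldsymbol\xi).
\end{aligned}
\tag{4.2}
$$

Hats denote averages over the runs. The runs and their auxiliary randomness are drawn once and reused as $G$ changes.

**Algorithm 1 (Pattern search).**

1. Declare the empty pattern a candidate, and retain it.
2. For $j=1,\dots,k$, declare every child of a retained pattern of size $j-1$ a candidate. Retain such a child $b$ if $\widehat Z_b\ge\lambda^2/2$.
3. Return all candidates. Abort if at any point more than $4\cdot6^k/\lambda^2$ nonempty patterns have been retained.

**Algorithm 2 (Covering the implicants).** Start with $G=0$.

1. Run Algorithm 1. If $|\widehat C_J|$ and all $|\widehat C_b|$ for candidates $b$ are below $3\theta/4$, go to step 3.
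2. Otherwise choose one of these averages with absolute value at least $3\theta/4$, and let $\sigma$ be its sign. If this is update number $l$, abort if $l>M$, and otherwise let $W$ be $J$ or $\Psi_b(\cdot\,;\xi_l)$ accordingly. Replace $G$ by the projection of $G+\sigma\theta W/(2\cdot4^k)$ onto $[0,1]$, and return to step 1.
3. Draw and store $\lceil8(p+\log(4/\delta))\rceil$ fresh seed vectors, where $\delta$ is the allowed failure probability. Set $h(y)=1$ if $J(y;\boldsymbol\xi)=1$ for at least half of them, and $h(y)=0$ otherwise.

The output $h$ is deterministic, and evaluating it involves calls to $q$. For a sufficiently large universal constant $c$, define

$$
Q(\varepsilon):=(2/\varepsilon)^{c\,\eta^{-1}\log(1/\eta)}.
$$

**Theorem 2.** *Let $q$ be $\eta$-bounded, let $f:\mathcal X\to\{0,1\}$ be arbitrary, and let $\varepsilon,\delta\in(0,1)$. Suppose that we observe $n=\lceil Q(\varepsilon)\log(2p/\delta)\rceil$ labelled runs. Suppose also that, conditionally on the past, run $j$ starts from a law $\mu_j$ with $\Delta(\mu_j,q)\le1/Q(\varepsilon)$. Let $\mu:=n^{-1}\sum_j\mu_j$. Then, with probability at least $1-\delta$, Algorithm 2 returns $h$ such that*

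$$
\mu(h=1,f=0)\le\varepsilon,\qquad
\mu(h=0,T=1)\le\varepsilon\ \text{ for every implicant } T \text{ of } f.
\tag{4.3}
$$

*The expected time to construct or evaluate $h$ is polynomial in $p$, $Q(\varepsilon)$ and $\log(1/\delta)$.*

The proof is in Appendix B. If $f$ is an $s$-term DNF, running the algorithm at accuracy $\varepsilon/(s+1)$ gives $\mu(h\ne f)\le\varepsilon$. For arbitrary $f$, the same choice gives positive reliable learning in the sense of [11]: $h$ competes with the best $s$-term DNF that has no false positives. In what follows, $Q:=Q(\varepsilon/(s+1))$, and $n$ is the corresponding number of runs.

### 4.2. Consequences for energy-based models

When $q$ consists of the conditionals of $\pi$, we have $\Delta(\pi,q)=0$. Theorem 2 therefore gives the following extension of the theorems of [10] and [4].

**Corollary 2.** *Fix $\omega$, and let $\pi$ be any $\omega$-smooth distribution whose energy the learner can evaluate. Then $s$-term DNF formulas are learnable under $\pi$, to error $\varepsilon$ with probability $1-\delta$, in time $\operatorname{poly}(p,s,1/\varepsilon,\log(1/\delta))$. The learner may use either independent stationary labelled runs, or independent samples together with membership queries. The number of labels is $\operatorname{poly}(s/\varepsilon)\log(2p/\delta)$.*

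For instance, the visible layer of a restricted Boltzmann machine has energy $\langle a,x\rangle+\sum_l\log\cosh(\langle w_l,x\rangle+c_l)$. Corollary 2 applies whenever $\max_i(|a_i|+\sum_l|w_{li}|)$ is bounded. The Markov graph of this distribution may be complete, with interactions of every order.

At low temperature, a stationary initial state may be unavailable. The next result, proved in Appendix C, removes that requirement.

**Corollary 3 (A single trajectory).** *In the setting of Corollary 2, choose any horizon $t_*\ge p^2Q^2\log(1/\eta)$. Observe one trajectory of the Gibbs sampler from an arbitrary state, divided into $n$ blocks of length $t_*+2$. Using $2n$ labels, the learner finds $h$ such that $\mu(h\ne f)\le\varepsilon$ with probability at least $1-\delta$. Here $\mu$ is the law obtained by restarting an independent sampler at the beginning of a uniformly chosen block and running it for a uniform time in $[0,t_*]$.*

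### 4.3. Consequences for unknown distributions

The energy enters the algorithm only through $q$, which can be estimated without labels.

**Corollary 4.** *Let $\pi$ be an unknown $\omega$-smooth distribution, and let $\eta=1/(1+e^\omega)$.*

*(a) The conclusion of Corollary 2 holds with failure probability $2\delta$ if the learner is given any local kernel $q$ with $\Delta(\pi,q)\le\delta/(2n)$.*

*(b) Suppose that $\pi$ has energy $\sum_{|A|\le d}\beta_A\prod_{i\in A}x_i$, where $d$ is fixed and $\sum_{A\ni i}|\beta_A|\le\omega/2$ for all $i$. Then such a kernel can be found with probability $1-\delta$ from unlabelled samples, in time $\operatorname{poly}(p,s,1/\varepsilon,1/\delta)$.*

The kernel in part (a) need not be the family of conditionals of any joint distribution. The proof is in Appendix C.

### 4.4. Agnostic learning of parities

Part (c) of Theorem 1 uses the sign of the residual. One may ask whether a general search for correlated parities $\chi_S(x)=\prod_{i\in S}x_i$ could be used instead, as in Jackson's algorithm. We show that it cannot, under the following assumptions.

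- **(A1)** There is a signature scheme that is existentially unforgeable under polynomial-time chosen-message attacks and gives each message exactly one valid signature (see [18]).
- **(A2)** Consider uniform examples in $\{-1,+1\}^d$ labelled by $\chi_S$, with $|S|=\lfloor\log_2d\rfloor$ and each label flipped independently with probability $1/4$. No polynomial-time algorithm outputs, for every $S$ and with probability at least $1/2$, a possibly randomized predictor whose correlation with $\chi_S$ is at least $1/(4d)$.

**Proposition 1.** *Under (A1) and (A2), there is a constant $\omega$ for which the following task cannot be solved in time $\operatorname{poly}(p,1/\varepsilon)$. The learner receives a polynomial-size circuit for the energy of an $\omega$-smooth $\pi$, samples from $\pi$, and membership queries to $f:\mathcal X\to\{-1,+1\}$. With probability $3/4$, it must output an efficiently computable $h:\mathcal X\to\{-1,+1\}$ such that*

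$$
\mathbb E_\pi[fh]\ge\max_{|S|\le\log_2p}\mathbb E_\pi[f\chi_S]-\varepsilon.
$$

The proof, in Appendix D, combines the signature argument of Angluin and Kharitonov [1] with an error-correcting code.

## 5. Discussion

The polynomial-time learnability of DNF from queries or random walks does not depend on independence of the coordinates, or on any graphical structure. Bounded conditional probabilities that the learner can compute are enough, because the clocks of the Gibbs sampler supply the independence that the search needs.

Two limitations remain. First, our hypothesis requires the conditionals or an accurate estimate of them. We do not settle whether queries give polynomial time under a completely unknown locally smooth distribution. Second, we have not optimized the exponent $O(\eta^{-1}\log(1/\eta))$, and the constants in (4.1) are too large for practical use.

## Appendix A: Proof of Lemma 1

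The law of the clocks is invariant under reversal, so we may condition on update times with sites $i_1,\dots,i_m$. For $0\le l\le m$, define a law $\mathbb H_l$ on $(x_0,\dots,x_m)$ by drawing $x_l\sim\mu$ and applying the corresponding kernels outward in both directions. Then $\mathbb H_0$ is the forward law and $\mathbb H_m$ is the reversed law.

The laws $\mathbb H_{l-1}$ and $\mathbb H_l$ differ only in the distribution of $(x_{l-1},x_l)$. Under both, the coordinates other than $i=i_l$ have the marginal law induced by $\mu$. Given those coordinates, the two values at site $i$ are independent. Their probabilities of being $+1$ are $(a,a')$ under one law and $(a',a)$ under the other, where $a=\mu(X_i=+1\mid x_{\setminus i})$ and $a'=q_i(+1\mid x)$. These two product laws are at total variation distance $|a-a'|$.

Hence $\|\mathbb H_{l-1}-\mathbb H_l\|_{\rm TV}\le\|\mu K_{i_l}-\mu\|_{\rm TV}$. Sum over $l$ and use that each clock rings $t$ times on average. The last assertion follows by comparing the final states. $\square$

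## Appendix B: Proof of Theorem 2

By convexity, $\Delta:=\Delta(\mu,q)\le1/Q(\varepsilon)$. The quantities $4^k$, $1/\theta$, $1/\lambda$ and $M$ are all at most $(2/\varepsilon)^{O(\eta^{-1}\log(1/\eta))}$. For $c$ large enough, we therefore have

$$
\Delta\le\frac{\lambda^2}{16k^24^k}.
\tag{B.1}
$$

In particular, $k\zeta\le\lambda$, so Corollary 1 applies.

*Accuracy of the averages.* There are at most $(4p)^k$ patterns of size at most $k$. The predictor $G$ is determined by its sequence of updates, so at most $(2(4p)^k+3)^M$ predictors are possible. All statistics (4.2) thus belong to a fixed family of log-cardinality $O(Mk\log(4p))$. Each is bounded in absolute value by $4^k$.

For a statistic $F$ in this family, let $F_j$ be its value on run $j$, and let $\mathbb E_\nu F$ be its mean over a run started from $\nu$. The variables $F_j-\mathbb E_{\mu_j}F$ are martingale differences, and their average is $\widehat F-\mathbb E_\mu F$. By the Azuma–Hoeffding inequality and a union bound,

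$$
|\widehat F-\mathbb E_\mu F|\le\lambda^2/8\quad\text{for all } F
\tag{B.2}
$$

with probability at least $1-\delta/2$, once $n$ exceeds a constant multiple of $16^k\lambda^{-4}(Mk\log(4p)+\log(2/\delta))$. Our choice of $n$ satisfies this. We work on the event (B.2), with the realized $\mu$ held fixed.

*Correctness of the search.* Suppose that $X_\tau\sim\mu$ and that the two halves were conditionally independent runs from $X_\tau$. The mean of $Z_b$ would then be exactly $N(b)^2$. By Lemma 1 applied to $[0,\tau]$, the actual law is within $\Delta$ of this one. Together with (B.1) and (B.2), this gives

$$
|\widehat Z_b-N(b)^2|\le\lambda^2/8+2\cdot4^k\Delta\le\lambda^2/4.
$$

Hence every candidate with score at least $\lambda$ is retained, and every retained nonempty pattern has score at least $\lambda/2$. By Corollary 1, the search does not abort, and its candidates include every $b$ with $|b|\le k$ and $|\langle r,\psi_b\rangle|\ge\theta$.

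*Number of updates.* We have $\mathbb E_\mu C_b=\langle r,\psi_b\rangle$ and $\lambda^2/8\le\theta/4$. Before update $l$, the predictor does not depend on $\xi_l$. Each update therefore satisfies $\sigma\,\mathbb E[(f-G)W]\ge\theta/2$, where the expectation is over $\mu$ and the seeds.

Projection onto $[0,1]$ cannot increase $|f-G|$. With step size $\gamma=\theta/(2\cdot4^k)$, the update decreases $\mathbb E(f-G)^2$ by at least

$$
\gamma\theta-\gamma^24^k=\theta^2/4^{k+1}.
$$

The initial value is at most one, so step 3 is reached after at most $M$ updates. At that point,

$$
|\mathbb E[(f-G)J]|\le\theta,\qquad\max_{|b|\le k}|\langle r,\psi_b\rangle|\le\theta.
\tag{B.3}
$$

*Error of the output.* Let $\bar J(y):=\mathbb E_{\boldsymbol\xi}J(y;\boldsymbol\xi)$. By Hoeffding's inequality, with probability at least $1-\delta/2$, the fraction of votes in step 3 is within $1/4$ of $\bar J(y)$ at all $2^p$ points. Then $h\le4\bar J$ and $1-h\le4(1-\bar J)$ pointwise.

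For false positives, the definition of $J$ and (B.3) give

$$
\mathbb E[(1-f)J]=\mathbb E[(1-G)J]-\mathbb E[(f-G)J]\le\varepsilon/8+\theta\le\varepsilon/4.
$$

This proves the first bound in (4.3).

Next, let $T$ be an implicant of width at most $k$. On its support, $r=\mathbb E_{\boldsymbol\xi}(1-G)\ge0$. Markov's inequality, Theorem 1(c) and (B.3) give

$$
\mathbb E[T(1-J)]\le\frac8\varepsilon\langle r,T\rangle\le\frac8\varepsilon\Bigl(\frac{2e}\eta\Bigr)^k\theta=\frac\varepsilon4,
$$

which proves the second bound for $T$.

Finally, let $T$ have width greater than $k$. Independently for each of its sites, with probability $\eta(1-e^{-1})\ge\eta/2$, the site is updated in $[0,1]$ and its last mark contradicts $T$. Lemma 1 then gives $\mu(T=1)\le e^{-\eta k/2}+\Delta\le\varepsilon$.

*Running time.* Each search has $O(p6^k/\lambda^2)$ candidates. The values $G(y;\boldsymbol\xi)$ and $J(y;\boldsymbol\xi)$ are computed in one pass through at most $M$ updates. Each update simulates at most one run, which has $p$ rings on average. The time bound follows. $\square$

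## Appendix C: Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* We use the entropy argument for locally stationary distributions from [16]. Fix a starting state and let $\nu_t$ be the law at time $t$. The chain rule gives

$$
\mathrm{KL}(\nu\|\pi)-\mathrm{KL}(\nu K_i\|\pi)=\mathrm{KL}(\nu\|\nu K_i).
$$

Since $\frac{d}{dt}\nu_t=\sum_i(\nu_tK_i-\nu_t)$, convexity of relative entropy implies that, for $t>0$,

$$
\frac d{dt}\mathrm{KL}(\nu_t\|\pi)\le-\sum_i\mathrm{KL}(\nu_t\|\nu_tK_i)\le-\frac2p\Delta(\nu_t,q)^2.
$$

The last step uses Pinsker's inequality and the Cauchy–Schwarz inequality. Also, $\mathrm{KL}(\nu_0\|\pi)\le p\log(1/\eta)$, because $\pi(x)\ge\eta^p$. Integrating and applying Jensen's inequality, we find

$$
\Delta\Bigl(\frac1{t_*}\int_0^{t_*}\nu_t\,dt,\;q\Bigr)\le p\sqrt{\frac{\log(1/\eta)}{2t_*}}\le\frac1Q.
$$

In each block, take the run of length two that begins at an independent uniform offset in $[0,t_*]$. Given the history up to the start of the block, its initial law is a time average of the form above. Theorem 2 now applies. $\square$

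*Proof of Corollary 4.* For part (a), clip $q$ to $[\eta,1-\eta]$, which cannot increase the imbalance. Note that $\delta/(2n)\le1/Q$. With membership queries, the learner simulates runs of $q$, and Theorem 2 applies directly.

With passive data, couple a stationary run of the true sampler with a run of $q$, using the same initial state and clocks. The true run has law $\pi$ just before each update, so the two runs separate with probability at most $2\Delta(\pi,q)$. Thus all $n$ pairs agree with probability at least $1-\delta$, and Theorem 2 applies to the runs of $q$.

For part (b), we use the following guarantee of Klivans and Meka [14]. Suppose that $V\in\{-1,+1\}^m$, $Y\in\{0,1\}$ and $\mathbb E[Y\mid V]=\phi(\langle w,V\rangle)$, where $\phi$ is the logistic function and $\|w\|_1\le\omega$. Then this conditional mean can be estimated to mean squared error $\gamma$, with probability $1-\delta'$, in time $\operatorname{poly}(m,\omega,1/\gamma,\log(1/\delta'))$.

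Each conditional of $\pi$ has this form, with $V$ the vector of monomials of degree less than $d$ in the other coordinates. Take $\gamma=(\delta/(2np))^2$ and $\delta'=\delta/p$, and sum the resulting errors in (2.1). $\square$

## Appendix D: Proof of Proposition 1

Generate signature keys for messages $z\in\{-1,+1\}^d$. Encode each message together with its signature using a systematic binary code of length $p=\operatorname{poly}(d)$ that can be encoded, and decoded from $t=\lfloor\rho p\rfloor$ errors, in polynomial time. Such codes exist for an absolute constant $\rho>0$ [19]. Call the resulting $2^d$ codewords *valid*, and set

$$
U(x):=-\omega\min\{\operatorname{dist}(x,\text{valid codewords}),\ t+1\}.
$$

This energy is $\omega$-Lipschitz. It is computed by decoding and then verifying the signature.

Choose the constant $\omega$ so that $e^{-\omega\rho}\le1/4$ and $\alpha:=1/(1+e^\omega)\le\min(\rho/2,1/4)$. The balls of radius $t$ around valid codewords are disjoint and have equal unnormalized weight, at least one. Their complement has weight at most $2^{-p}$. Hence $\pi$ is within $2^{-\Omega(p)}$ of the law of a uniform valid codeword whose bits are flipped independently with probability $\alpha$.

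Let $e(z)$ be independent signs with mean $1/2$. Define $f=\chi_S(z)e(z)$ on the ball of message $z$, and $f=1$ outside the balls. We write $\approx$ for equality up to a negligible error, except with negligible probability. Since the code is systematic,

$$
\mathbb E_\pi[f\chi_S]\approx\tfrac12(1-2\alpha)^{|S|}\ge\frac1{2d}.
$$

A learner run with $\varepsilon=1/(4d)$ therefore achieves $\mathbb E_\pi[fh]\ge1/(4d)$, up to a negligible error, with probability $3/4-o(1)$.

We simulate this learner from noisy parity examples. To produce a sample, we sign and encode an example and then flip its bits. The messages are distinct except with negligible probability. A query outside the balls is answered by $1$, and a query in the ball of an earlier sample is answered by that sample's label. Any other query decodes to a forged signature. By (A1), this has negligible probability, since a forger can carry out the simulation with a signing oracle.

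The simulated output $h$ depends on $e(z)$ only at polynomially many messages. Hoeffding's inequality over the remaining signs gives

$$
\mathbb E_\pi[fh]\approx\tfrac12\,\mathbb E[\chi_S(z)h(x)],
$$

where $z$ is uniform and $x$ is its noisy signed encoding. The simulator holds the signing key, so it can compute the randomized predictor $z\mapsto h(x)$. For large $d$, this predictor has correlation at least $1/(4d)$ with $\chi_S$, with probability at least $1/2$. This contradicts (A2). $\square$
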